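# Privacy of Pseudorandom Sketches via Shortlists

Claude

*Autonomous unpublished manuscript*

## Abstract

A pseudorandom sketch, introduced by Mishra and Sandler, is a short key that a user selects by rejection sampling against a public function of bias $p<1/2$. Their main result says that, whatever the public function, changing the user's data changes the probability of any given sketch by a factor of at most $((1-p)/p)^4$.

This paper proves that result, for the same algorithm and with the same constant, in one line of inequalities. The published key always belongs to a random *shortlist* that does not depend on the data. Its probability is therefore at most the chance of being on the list, and at least the chance of being alone on it. The same list bounds the sketch length and the running time. For completeness we also prove the accuracy guarantee for conjunctive queries, which, as in the original, needs a random or pseudorandom public function.

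## 1 Introduction

Suppose that $M$ people each hold a private bit vector, and an analyst wants to know what fraction of them satisfy a conjunction of literals. Randomized response [12] lets each person perturb every bit separately, but the resulting estimates deteriorate as the conjunction gets longer. Mishra and Sandler [11] showed how to avoid this. Each person describes a whole subset of attributes by one key, called a *sketch*. For fixed bias and failure probability the key has $\log_2\log_2 M+O(1)$ bits. A conjunction on all the attributes of that subset can then be estimated with error $O(1/\sqrt M)$, however large the subset is.

The main result of [11], and the only one with a long proof, is that sketches are private even if the public function used to compute them is chosen by an adversary. This is Lemma 3.3 of that paper, together with its Corollary 3.4. The difficulty is that keys are sampled without replacement, so the chance of stopping changes from step to step in a way that depends on the data.

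The original proof has four stages. It reduces by symmetry to the number of keys on which the function equals 1. It relates the keys of value 0 to those of value 1 by an exchange argument. It argues monotonicity in that number. Finally, it evaluates the extreme case by a telescoping product and a geometric sum.

**Our Contributions** We replace all four stages with two inclusions between events. If the algorithm's coins are tossed in advance, then the first heads sets a deadline that is independent of the data. The only computation left is that a coin of bias $r$ takes $1/r$ tosses on average to show heads. The proof is display (1) in Section 3.

To keep the paper self-contained we also prove the length, correctness and utility statements, numbered as in [11]. Our proofs of correctness and utility are the standard ones and follow [11]. The only outside result we use is Hoeffding's inequality, and only for utility.

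As in [11], the privacy bound concerns published keys and not the rare report of failure. Appendix A shows how to remove this exception, and shows that both inclusions can be equalities. Three of the statements printed in [11] need small corrections, which Appendix B explains. The single-sketch privacy bound is not among them.

**Related Work** Later work bears on this proof in three ways.

The first is private selection. Conditioned on not failing, the sketching algorithm has the output law of the *permute-and-flip* mechanism of McKenna and Sheldon [10] with scores in $\{0,1\}$. The conditional privacy bound is thus a case of their theorem. Their proof establishes symmetry, shift-invariance and monotonicity, and then analyzes the probability mass function. Ding et al. [4] give another route: they pass through two intermediate algorithms to report-noisy-max with exponential noise, whose privacy is proved separately. Both results cover arbitrary real scores, which ours does not. For sketches, however, our proof needs no formula for the output law, no monotonicity and no second mechanism.

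The second is rejection sampling for local privacy. Bun, Nelson and Stemmer [3] obtain doubly logarithmic reports from a related selection rule, and prove its privacy by comparing the number of accepted candidates with a binomial variable. Feldman and Talwar [6] generalize sketches using sampling *with* replacement, and Han and Hashimoto [7] use a similar sampler for watermarks. With replacement, an accepted key has probability proportional to its weight, and the privacy bound is immediate. But that is a different algorithm, and on a small key space it loses the exact bias of Lemma 3.2 (see Appendix A).

The third is the use of randomness that ignores the data, and here lie the ideas closest to ours. Liu and Talwar [9] select the best of a geometric number of independent private samples, and prove privacy by computing the output law. Awan and Rao [1] make the running time of a rejection sampler geometric and independent of the data. Splitting off a data-independent part of a randomizer is also the idea behind the privacy blanket of Balle et al. [2]. Our observation is that the sketching algorithm already contains a geometric deadline, and that this alone proves its privacy. We do not know of an earlier proof along these lines.

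## 2 Preliminaries

A user has a public identifier $id$, different from those of other users, and a private bit vector $\mathbf d$, the *profile*. For a set $B$ of positions, $\mathbf d_B$ is the restriction of $\mathbf d$ to $B$. A *key* is a string of $\ell$ bits. Throughout,

$$0<p<\tfrac12,\qquad r=\Big(\frac p{1-p}\Big)^2,\qquad L=2^\ell .$$

Everyone has access to a function $H(id,B,\mathbf v,s)\in\{0,1\}$, where $\mathbf v\in\{0,1\}^{|B|}$ and $s$ is a key. We call $H$ *random* if its values are independent and each equals 1 with probability $p$. Profiles and queries are then fixed before $H$ is drawn, and the users' private randomness is independent of $H$. When $H$ is *fixed*, probabilities refer to private randomness alone.

We use the notion of privacy from [11], which goes back to [5].

**Definition 1** *A published value $\mathbf s$ is $\epsilon$-private if $\Pr[\mathbf s\mid\mathbf d']\le(1+\epsilon)\Pr[\mathbf s\mid\mathbf d'']$ for all profiles $\mathbf d'$ and $\mathbf d''$.*

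**Conjunctive queries** A query is a pair $(B,\mathbf v)$. Its answer is the fraction of users with $\mathbf d_B=\mathbf v$.

## 3 Sketches

**Intuition** The user looks through the keys in random order for one on which $H$ equals 1. At each step she also tosses a coin, and on heads she settles for the current key. Her data may make her stop before the first heads, but it can never make her go beyond it. So the data only chooses among a few keys that were drawn without regard to it.

**The Sketching Algorithm** The following is Algorithm 1 of [11], with its randomness drawn at the start. The original tosses a coin only when $H$ equals 0. Tossing one at the other steps as well does not change the output.

> **Algorithm 1** $\mathrm{Sketch}(id,\mathbf d,B)$
>
> 1. Draw a uniformly random ordering $s_1,\dots,s_L$ of the keys. Independently, toss a sequence of independent coins, each showing heads with probability $r$.
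> 2. For $i=1,\dots,L$: if $H(id,B,\mathbf d_B,s_i)=1$ or coin $i$ shows heads, publish $s_i$ and stop.
> 3. If nothing was published, report *failure*.

**Analysis of the algorithm** Think of the sequence of coins as infinite, and let $G$ be the index of the first heads. Then $G$ is independent of the ordering, $\mathrm E[G]=1/r$, and the algorithm never goes past step $G$. Define the *shortlist*

$$\Lambda=\{s_i: i\le\min(G,L)\}.$$

Neither $G$ nor $\Lambda$ depends on $H$ or on $\mathbf d$.

**Lemma 3.1 (Length of the sketch)** *Fix any $H$ and $0<\tau<1$. If*

$$\ell\ge\log_2\frac{\ln(M/\tau)}{-\ln(1-p^2)},$$

*then with probability more than $1-\tau$ none of $M$ runs fails. Each run takes at most $1/r$ steps in expectation.*

**Proof.** A run fails only if $G>L$, which has probability $(1-r)^L<(1-p^2)^L\le\tau/M$. Take a union bound over the runs. The number of steps is at most $G$. ∎

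**Lemma 3.2 (Correctness)** *Let $H$ be random, and let $S$ be the published key. Conditioned on the run not failing, $H(id,B,\mathbf v,S)$ equals 1 with probability $1-p$ if $\mathbf v=\mathbf d_B$, and with probability $p$ otherwise.*

**Proof.** Each step reads a new value of $H$. So, once reached, a step publishes a key of value 1 with probability $p$, and a key of value 0 with probability $(1-p)r=p^2/(1-p)$. These are in the ratio $(1-p):p$ at every step, which gives the first claim. For $\mathbf v\ne\mathbf d_B$, the run never reads the values $H(id,B,\mathbf v,\cdot)$ and is independent of them. ∎

We now come to the main result.

**Lemma 3.3 (Privacy of one sketch)** *Fix any $H$, $id$, $B$ and $\ell$. For every key $s$ and all profiles $\mathbf d'$ and $\mathbf d''$,*

$$\frac{\Pr[s\text{ is published}\mid\mathbf d']}{\Pr[s\text{ is published}\mid\mathbf d'']}\le\frac1{r^2}=\Big(\frac{1-p}p\Big)^4 .$$

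*The same holds if both probabilities are conditioned on the run not failing.*

**Proof.** The key $s$ is published if it comes first and the first coin shows heads. It is not published unless it is on the shortlist. Given $G$, each of the $|\Lambda|\le G$ distinct keys on the list is uniform. Hence, for every profile,

$$\frac rL=\Pr[s_1=s,\ G=1]\ \le\ \Pr[s\text{ is published}]\ \le\ \Pr[s\in\Lambda]=\frac{\mathrm E|\Lambda|}L\le\frac1{rL}.\tag{1}$$

The two ends differ by the factor $1/r^2$.

A run can fail only if $H(id,B,\mathbf d_B,\cdot)$ is identically 0, so conditioning matters only in that case. A successful run then publishes $s_G$, which is uniform, and $1/L$ also lies between the two ends of (1). ∎

**Corollary 3.4 (Privacy of several sketches)** *Fix any $H$. Suppose a user sketches fixed sets $B_1,\dots,B_l$ in independent runs. For every $l$-tuple of keys $\mathbf s$ and all profiles $\mathbf d'$ and $\mathbf d''$,*

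$$\Big(\frac p{1-p}\Big)^{4l}\le\frac{\Pr[\mathbf s\mid\mathbf d']}{\Pr[\mathbf s\mid\mathbf d'']}\le\Big(\frac{1-p}p\Big)^{4l},$$

*with or without conditioning on no run failing. In particular, the ratio lies in $[1-\epsilon,1+\epsilon]$, and $\mathbf s$ is $\epsilon$-private, whenever*

$$p\ge\frac1{1+(1+\epsilon)^{1/(4l)}}=\frac12-\frac{\epsilon}{16l}+O\Big(\frac{\epsilon^2}l\Big).$$

**Proof.** The runs are independent, and remain so given that each succeeds. Multiply the bounds of Lemma 3.3, and exchange $\mathbf d'$ and $\mathbf d''$ for the lower bound. The condition on $p$ says exactly that $((1-p)/p)^{4l}\le1+\epsilon$, and $1/(1+\epsilon)\ge1-\epsilon$. ∎

## 4 Utility

Suppose that each of $M$ users has published a sketch $S_{id}$ of the set $B$. The estimator of [11] is the following.

> **Algorithm 2** $\mathrm{Query}(B,\mathbf v)$
>
> 1. Let $\tilde a$ be the average of the bits $H(id,B,\mathbf v,S_{id})$ over all users.
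> 2. Return $\hat a=(\tilde a-p)/(1-2p)$.

We use Hoeffding's inequality [8]: the average of $M$ independent $[0,1]$-valued variables differs from its mean by more than $t$ with probability at most $2e^{-2Mt^2}$.

**Lemma 4.1 (Accuracy of Algorithm 2)** *Let $H$ be random, and let $a$ be the true answer to the query $(B,\mathbf v)$. Conditioned on no run failing, for every $\varepsilon>0$,*

$$\Pr\big[|\hat a-a|>\varepsilon\big]\le\beta:=2\exp\big(-2\varepsilon^2(1-2p)^2M\big).$$

*Thus with probability at least $1-\delta$ the error is at most $\frac1{1-2p}\sqrt{\frac{\ln(2/\delta)}{2M}}$, whatever the size of $B$.*

**Proof.** Different users have independent private randomness and use disjoint sets of values of $H$. Their bits are therefore independent, also given that each run succeeds. By Lemma 3.2, $\mathrm E[\tilde a]=(1-p)a+p(1-a)=p+(1-2p)a$. Apply Hoeffding's inequality with $t=(1-2p)\varepsilon$. ∎

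The passage to a pseudorandom $H$ is the usual one. Consider the test that runs the $M$ sketches and Algorithm 2, and accepts if no run fails and the error exceeds $\varepsilon$. It evaluates $H$ at most $M(L+1)$ times. If it distinguishes the pseudorandom family from a random $H$ with advantage at most $\eta$, then it accepts with probability at most $\beta+\eta$. With $\ell$ as in Lemma 3.1, the probability of either a failure or an error above $\varepsilon$ is then at most $\tau+\beta+\eta$.

## 5 Conclusions and open problems

Sketches are private because the data only selects from a short list that is independent of the data. The proofs use just two properties of the ordering: its keys are distinct, and each $s_i$ is uniform. So all results in Sections 3 and 4 remain true if the user draws one uniform key and counts upward from it modulo $L$. She then has no need to remember which keys she has tried.

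The argument does rely on every key being accepted with probability at least $r$. It would be interesting to find an equally short proof for permute-and-flip with arbitrary scores, where there is no such lower bound.

## A Remarks on the privacy bound

Nothing in the appendices is needed for the proofs above.

**Both inclusions can be equalities** Let $L\ge2$ and $\mathbf d'_B\ne\mathbf d''_B$. Choose $H$ so that $s$ is the only key of value 1 under $\mathbf d'$, and the only key of value 0 under $\mathbf d''$. Neither run can fail. Under $\mathbf d'$, the key $s$ is published exactly when $s\in\Lambda$. Under $\mathbf d''$, it is published exactly when $s_1=s$ and $G=1$. The worst-case ratio is therefore exactly

$$\frac{\mathrm E|\Lambda|}r=\frac{1-(1-r)^L}{r^2},$$

which tends to the bound of Lemma 3.3 as $L$ grows.

**The failure report** For a fixed $H$, failure may be possible under one profile and impossible under another, so reporting it is not private. The remedy is to publish the last key $s_L$ instead, as the sampler of [6] does. A failure implies $G>L$, so this key is in $\Lambda$, and (1) holds unchanged. The privacy bound then covers every possible output. With $\ell$ as in Lemma 3.1, the change affects the $M$ runs with probability less than $\tau$.

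**Sampling with replacement** Suppose that keys are drawn independently until one is accepted. If a fraction $X$ of the keys have value 1, the published key has value 1 with probability $\phi(X)=X/(X+r(1-X))$. The function $\phi$ is strictly concave, so for a random $H$ we get $\mathrm E[\phi(X)]<\phi(p)=1-p$. Thus Lemma 3.2 fails for this variant. The same concavity bias is noted in [7].

## B Differences from the printed statements

**Lemma 3.1** The length in [11] is printed with $\log(1-p^2)$, which is negative, in the denominator. We use its absolute value.

**Corollary 3.4** The upper and lower bounds in [11] are interchanged for $p<1/2$. Also, the threshold $p\ge\frac12-\frac\epsilon{16l}$ is derived there by a first-order approximation. At that threshold $((1-p)/p)^{4l}>e^\epsilon>1+\epsilon$. By Appendix A, this ratio is approached with long keys and $l$ distinct sets on each of which the two profiles differ. So the threshold cannot be kept literally. Ours is exact in that limit and agrees with it to first order.

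**Lemma 4.1** Put $x=\varepsilon^2(1-2p)^2M$. The bound printed in [11] is $e^{-x/4}$. Our bound $2e^{-2x}$ is smaller for all $x\ge0.4$, and so whenever the printed bound is at most $0.9$. The printed bound cannot hold for all $x$. For $M=1$, the estimate is $-p/(1-2p)$ or $1+p/(1-2p)$, while the true answer is 0 or 1. The error then exceeds any $\varepsilon<p/(1-2p)$ with probability 1.
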